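\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\capa}{\mathsf{Cap}}
\newcommand{\gap}{\mathrm{Gap}}

\title{Capacity of Binary Locally Recoverable Codes\\ over Symmetric Channels: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a locally recoverable code (LRC) with locality $r$, each coordinate is a function of $r$ others. Mazumdar found the capacity of binary LRCs over the erasure channel, and bounded it from both sides over every binary-input symmetric discrete memoryless channel. We give a short, self-contained proof of this theorem. It rests on one entropy inequality, which says that no repair function is harder to predict through noise than parity. The proof gives the exact capacity for all these channels, allowing nonlinear codes and overlapping repair groups, and so also settles Mazumdar's conjecture for the binary symmetric channel. For multiple local erasures we recover his achievable rates, show that his converse bound needs a correction, and prove a corrected form.
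\end{abstract}

\section{Introduction}

A code has locality $r$ if a lost coordinate can always be rebuilt from $r$ surviving ones \cite{GHSY,PD}. Throughout, codes are binary, logarithms have base $2$, and $r\ge1$. We write $[n]=\{1,\dots,n\}$, and $x_S$ for the restriction of a vector $x$ to $S\subseteq[n]$. A code $\cC$ of length $n$ has rate $\frac1n\log|\cC|$.

\begin{definition}\label{def:lrc}
A code $\cC$ of length $n$ is an \emph{LRC with locality $r$} if each $i\in[n]$ has a \emph{repair group} $\cR_i\ni i$ of size $r+1$ and a \emph{repair function} $\phi_i$ such that $x_i=\phi_i(x_{\cR_i\setminus\{i\}})$ for all $x\in\cC$.
\end{definition}

The groups may overlap, and the repair functions are arbitrary. Let $W$ be a binary-input symmetric discrete memoryless channel (a \emph{symmetric channel} for short) with Shannon capacity $C$. Let $\capa(W,r)$ be the supremum of the rates at which LRCs with locality $r$ achieve vanishing average error probability over $W$, and put
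\[
\gap(W,r)=C-\capa(W,r).
\]
The study of this gap began in \cite{MCW}. To state what is known, let $h$ be the binary entropy function and define
\[
g(t)=1-h\Big(\frac{1-t}{2}\Big),
\]
so that a $\pm1$ random variable with mean $t$ has entropy $1-g(t)$. Let $\tau\in[0,1]$ solve $g(\tau)=C$; that is, $\tau=1-2h^{-1}(1-C)$. The main theorem of Mazumdar \cite[Table~1; Theorems~1, 4, 5 and~8]{Maz} is
\begin{equation}\label{eq:maz}
\frac{C^{r+1}}{r+1}\ \le\ \gap(W,r)\ \le\ \frac{g(\tau^{r+1})}{r+1},
\end{equation}
together with the fact that linear codes attain the lower bound on the binary erasure channel (BEC). He conjectured that the upper bound is the true value on the binary symmetric channel (BSC). We prove the theorem and the conjecture by the same argument; see Table~\ref{tab}.

\begin{table}[ht]
\centering
\caption{The quantity $(r+1)\,\gap(W,r)$. The $\Theta_j$ are independent copies of the reliability of $W$, defined in Section~\ref{sec:con}.}\label{tab}
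\medskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}
\hline
\textbf{Channel} & \textbf{Lower bound} \cite{Maz} & \textbf{Upper bound} \cite{Maz} & \textbf{Exact value}\\
\hline\hline
BEC($p$) & $(1-p)^{r+1}$ & $(1-p)^{r+1}$ & $(1-p)^{r+1}$\\ \hline
BSC($p$) & $(1-h(p))^{r+1}$ & $g((1-2p)^{r+1})$ & $g((1-2p)^{r+1})$\\ \hline
Symmetric $W$ & $C^{r+1}$ & $g(\tau^{r+1})$ & $\E\,g(\Theta_1\cdots\Theta_{r+1})$\\ \hline
\end{tabular}
\end{table}

The proof in \cite{Maz} is the only earlier one we know. It consists of a converse for the BEC, separate computations of the output distribution for the BEC and the BSC, and a random matrix argument for linear codes. It then passes to other channels through two outside theorems: the extremality of the BEC and the BSC in the ``more capable'' order \cite{GNSW}, and a theorem derived from \cite{KM} that extracts a good subcode for a more capable channel.

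Our proof works on $W$ directly and needs neither outside theorem. We order the coordinates so that a fraction $1/(r+1)$ of them come last in their own repair groups. The output at such a coordinate can be partly predicted from earlier outputs, and the chain rule adds up the resulting losses of entropy. The single parity check code loses exactly this much. Both bounds in \eqref{eq:maz} then become elementary inequalities for one power series.

Several ingredients are borrowed. The use of Fano's inequality and of a random code over single parity check blocks follows \cite{Maz}. The random ordering is from Tamo, Barg and Frolov \cite[Lemma~3.1]{TBF}. When the repair functions are linear, our converse is essentially Gallager's syndrome bound for low-density parity-check codes \cite[Theorem~3.3]{Gal63}, in the form given for symmetric channels by Wiechman and Sason \cite{WS}, who also use the same power series. The two inequalities for this series are known as extremes of information combining \cite{LHHH,SSZ}, and such inequalities have been treated through moments before, for example in \cite{Boc}.

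What we add is Lemma~\ref{lem:predict}, which replaces the syndrome when the repair function is nonlinear. Its predictor is a rescaling of the familiar unbiased estimator that inverts the noise, as in randomized response \cite{War}.

Section~\ref{sec:con} collects standard tools. Section~\ref{sec:bec} treats the BEC in a few lines as an illustration. Section~\ref{sec:all}, which does not depend on it, proves the full theorem. Section~\ref{sec:rho} is a supplement on multiple local erasures.

\section{Some Standard Concepts}\label{sec:con}

We identify a bit $b$ with the sign $(-1)^b$. Symmetry of $W$ means that its outputs carry an involution $y\mapsto\bar y$ with $W(y|1)=W(\bar y|{-1})$. After splitting each fixed point into two equally likely copies, the outputs form pairs $\{y,\bar y\}$. The pair that occurs is independent of the input, and given the pair the channel is a BSC. So we may assume that on input $X$ the receiver sees $(\Theta,Y)$, where
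\[
Y=XZ,\qquad Z\in\{\pm1\},\qquad \E[Z\mid\Theta]=\Theta\in[0,1],
\]
and $(\Theta,Z)$ is independent of $X$. We call $\Theta$ the \emph{reliability}; it satisfies $C=\E\,g(\Theta)$. For BSC($p$) it is the constant $|1-2p|$. For BEC($p$) it is $0$ with probability $p$ and $1$ otherwise. For vectors of length $n$ and any input distribution,
\begin{equation}\label{eq:info}
I(X;\Theta,Y)=H(Y\mid\Theta)-H(Z\mid\Theta)=H(Y\mid\Theta)-n(1-C).
\end{equation}

Write $I(\cC)$ for this mutual information when $X$ is uniform on $\cC$. If $\cC$ has error probability $\epsilon$, Fano's inequality gives $(1-\epsilon)\log|\cC|\le I(\cC)+1$. Hence for a converse it suffices to bound $I(\cC)/n$. The next lemma deals with overlapping groups.

\begin{lemma}[\cite{TBF}]\label{lem:order}
The coordinates of an LRC with locality $r$ can be renumbered so that the set $L=\{i: i=\max\cR_i\}$ has at least $n/(r+1)$ elements.
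\end{lemma}
\begin{proof}
In a uniformly random order, $i$ comes last in $\cR_i$ with probability $1/(r+1)$.
\end{proof}

For achievability we use the random coding theorem in its linear form (cf.\ \cite[Section~6.2]{Gal68}). We include the textbook proof.

\begin{lemma}\label{lem:coding}
Let $W$ be symmetric, let $\cA$ be a linear code of length $\Delta$, and let $0<R<I(\cA)/\Delta$. There are linear subcodes of $\cA^m$ of rate at least $R$ whose error probability tends to $0$ as $m\to\infty$.
\end{lemma}
\begin{proof}
Take $k=\lceil Rm\Delta\rceil$ and $R\Delta<\gamma<I(\cA)$. Encode by a uniformly random affine map $\mathbb F_2^k\to\cA^m$, so that the codewords are uniform and pairwise independent. Let $P$ be the resulting output distribution. Say that $x$ \emph{matches} the output $y$ if $W^{m\Delta}(y|x)>2^{m\gamma}P(y)$. The sent word matches with probability $1-o(1)$, by the law of large numbers. The word of any other message matches with probability at most $2^{-m\gamma}$, by Markov's inequality. So some affine map has error probability at most $o(1)+2^{k-m\gamma}=o(1)$. It is injective once this is below $1/2$. Translating its image to a linear code preserves the error probability, by symmetry.
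\end{proof}

If $\cA$ is the single parity check code of length $r+1$, then every subcode of $\cA^m$ has locality $r$.

\section{LRC Capacity of the Binary Erasure Channel}\label{sec:bec}

\begin{theorem}[\cite{Maz}]\label{thm:bec}
Over BEC($p$), LRCs with locality $r$ have capacity $1-p-\frac{(1-p)^{r+1}}{r+1}$, and linear codes achieve it.
\end{theorem}
\begin{proof}
Let $S$ be the set of unerased coordinates, so that $I(\cC)=\E_S H(X_S)$. Number the coordinates as in Lemma~\ref{lem:order} and read $X_S$ from left to right. Each $X_i$ with $i\in L$ and $\cR_i\subseteq S$ is determined by bits already read. Hence
\[
I(\cC)\le n(1-p)-|L|(1-p)^{r+1}\le n\Big(1-p-\frac{(1-p)^{r+1}}{r+1}\Big).
\]
The single parity check code of length $r+1$ gives equality, because any $r$ of its bits are independent and uniform. Apply Lemma~\ref{lem:coding} to it.
\end{proof}

\section{LRC Capacity of General Symmetric Channels}\label{sec:all}

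Put $\Gamma=\E\,g(\Theta_1\cdots\Theta_{r+1})$, where the $\Theta_j$ are independent copies of the reliability of $W$.

\begin{theorem}\label{thm:main}
For every symmetric channel $W$,
\[
\capa(W,r)=C-\frac{\Gamma}{r+1},
\]
and linear codes achieve this capacity. Moreover, $C^{r+1}\le\Gamma\le g(\tau^{r+1})$.
\end{theorem}

For BEC($p$) we have $\Gamma=(1-p)^{r+1}$, and for BSC($p$) we have $\Gamma=g((1-2p)^{r+1})$. Thus Theorem~\ref{thm:main} contains every entry of Table~\ref{tab}. The three subsections below prove it.

\subsection{Converse Bound: Proof of Theorem~\ref{thm:main}}

If a bit is the product of $r$ others, the product of their outputs is a natural guess for it. The lemma finds an equally good guess for every repair function.

\begin{lemma}\label{lem:predict}
Let $X=(X_0,\dots,X_r)$ be signs with any joint distribution such that $X_0=\phi(X_1,\dots,X_r)$, where $\phi:\{\pm1\}^r\to\{\pm1\}$. Let $Y_j=X_jZ_j$, where the signs $Z_j$ have means $\theta_j\in[0,1]$ and are independent of each other and of $X$. Then
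\[
H(Y_0\mid Y_1,\dots,Y_r)\le 1-g(\theta_0\theta_1\cdots\theta_r).
\]
\end{lemma}
\begin{proof}
Define
\[
\psi=\sum_{x\in\{\pm1\}^r}\phi(x)\prod_{j=1}^r\frac{\theta_j+x_jY_j}{2}.
\]
By the triangle inequality, $|\psi|\le\prod_{j=1}^r\big(\frac{1+\theta_j}{2}+\frac{1-\theta_j}{2}\big)=1$. So after seeing $Y_1,\dots,Y_r$ we can use fresh randomness to draw a sign $B$ with mean $\psi$.

Given $X$, the $Y_j$ are independent, and the $j$th factor has mean $\theta_j(1+x_jX_j)/2$. This is $\theta_j$ if $x_j=X_j$ and $0$ otherwise. Only one term of the sum survives, so
\[
\E[Y_0B\mid X]=\E[Y_0\psi\mid X]=\theta_0X_0\cdot\theta_1\cdots\theta_r\,\phi(X_1,\dots,X_r)=\theta_0\theta_1\cdots\theta_r .
\]
Therefore $H(Y_0\mid Y_1,\dots,Y_r)\le H(Y_0\mid B)\le H(Y_0B)=1-g(\theta_0\theta_1\cdots\theta_r)$.
\end{proof}

Now let $X$ be uniform on an LRC $\cC$, numbered as in Lemma~\ref{lem:order}, and condition on the reliabilities $\Theta=\theta$. In the chain rule for $Y$, bound the terms with $i\in L$ by Lemma~\ref{lem:predict} and the others by $1$:
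\[
H(Y\mid\Theta=\theta)=\sum_{i=1}^nH(Y_i\mid Y_1,\dots,Y_{i-1},\Theta=\theta)\le n-\sum_{i\in L}g\Big(\prod_{j\in\cR_i}\theta_j\Big).
\]
Averaging over $\theta$ and using \eqref{eq:info} gives $I(\cC)\le nC-|L|\Gamma\le n\big(C-\frac{\Gamma}{r+1}\big)$.

\subsection{Achievability: Proof of Theorem~\ref{thm:main}}

Let $X$ be uniform on the single parity check code $\cA=\{x:x_1\cdots x_{r+1}=1\}$. Given $(\Theta,Z)$, the vector $Y$ is uniform on the $2^r$ vectors whose product is $Z_1\cdots Z_{r+1}$. Hence
\[
H(Y\mid\Theta)=r+H(Z_1\cdots Z_{r+1}\mid\Theta)=r+1-\Gamma .
\]
By \eqref{eq:info}, $I(\cA)=(r+1)C-\Gamma$. Lemma~\ref{lem:coding} now gives linear LRCs at every rate below $C-\frac{\Gamma}{r+1}$.

\subsection{Bounds on the Gap: Proof of Theorem~\ref{thm:main}}

For $|t|\le1$ we have the Taylor series
\begin{equation}\label{eq:series}
g(t)=\sum_{k\ge1}a_kt^{2k},\qquad a_k=\frac{1}{2k(2k-1)\ln2}>0,\qquad\sum_{k\ge1}a_k=1 .
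\end{equation}
With $m_k=\E\,\Theta_1^{2k}$, it gives $C=\sum_ka_km_k$ and $\Gamma=\sum_ka_km_k^{r+1}$. So $\Gamma\ge C^{r+1}$ by Jensen's inequality.

The upper bound is immediate if $m_k\le\tau^{2k}$ for all $k$. Otherwise let $j$ be the first index with $m_j>\tau^{2j}$. The moments $m_k$ are nonincreasing and the norms $m_k^{1/(2k)}$ are nondecreasing. Thus $m_j\le m_k\le\tau^{2k}$ for $k<j$, and $\tau^{2k}\le m_k\le m_j$ for $k\ge j$. In both cases the mean value theorem gives
\[
\tau^{2k(r+1)}-m_k^{r+1}\ge(r+1)\,m_j^r\,(\tau^{2k}-m_k).
\]
Multiply by $a_k$ and sum to get $g(\tau^{r+1})-\Gamma\ge(r+1)m_j^r\,(g(\tau)-C)=0$. This completes the proof of Theorem~\ref{thm:main}. \qed

\paragraph{Example.} For BSC($0.1$) and $r=2$, the bounds \eqref{eq:maz} place the capacity between about $0.465$ and $0.481$. By Theorem~\ref{thm:main} it is the lower value.

\section{Multiple Local Erasures}\label{sec:rho}

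The paper \cite{Maz} also gives bounds for the following extension, due to \cite{PKLK}. A code with one word is taken to have infinite distance.

\begin{definition}\label{def:rho}
Let $\rho\ge2$ and $\Delta=r+\rho-1$. A code has \emph{$(\rho,r)$ locality} if each coordinate $i$ lies in a set $\cR_i$ of size at most $\Delta$ on which the restricted code has distance at least $\rho$.
\end{definition}

Write $\capa(W,r,\rho)$ for the corresponding capacity. For $\rho=2$ these codes satisfy Definition~\ref{def:lrc} once their groups are padded, and the codes of Section~\ref{sec:all} satisfy both definitions. So $\capa(W,r,2)=\capa(W,r)$.

\subsection{Achievability}

Lemma~\ref{lem:coding} gives $\capa(W,r,\rho)\ge I(\cA)/\Delta$ for every linear code $\cA$ of length $\Delta$ and distance $\rho$. On the BEC, $I(\cA)=\E_S\operatorname{rank}G_S$, where $G_S$ consists of the unerased columns of a generator matrix. On the BSC, the output is uniform on the coset of $\cA$ containing the noise, so
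\[
I(\cA)=\log|\cA|+H(\text{coset of the noise})-\Delta h(p).
\]
These are Theorems~3 and~7 of \cite{Maz}. There the expected rank is written as a derivative of the rank polynomial, and the coset probabilities as coset weight enumerators.

\subsection{Converse Bound}

Let $\mu(\ell,\rho)$ be the minimum of $\ell-\log|\mathcal B|$ over codes $\mathcal B$ of length $\ell$ and distance at least $\rho$. Let $T$ be binomial with parameters $\Delta$ and $1-C$. Writing $z_+=\max(z,0)$, put
\[
D_\ell=\frac1\ell\,\E\,\big(\mu(\ell,\rho)-T\big)_+ .
\]
Theorems~2 and~6 of \cite{Maz} state the bound $C-D_\Delta$ for the BEC and the BSC, written as a sum over the values of $T$. This bound cannot hold for all codes in Definition~\ref{def:rho}.

\paragraph{Example.} Take BEC($p$) with $p<1$, $r=2$ and $\rho=3$. Then $\mu(4,3)=3$ and $C-D_4=(1-p^4)/4$. But Lemma~\ref{lem:coding}, applied to the repetition code of length $3$, achieves the larger rate $(1-p^3)/3$. Requiring groups of size exactly $4$ does not help, since one constant coordinate can be added to all the groups.

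\medskip
The stated bound does hold for disjoint groups of full size. In general one takes a minimum over lengths.

\begin{theorem}\label{thm:rho}
For every symmetric channel $W$,
\[
\capa(W,r,\rho)\le C-\min_{1\le\ell\le\Delta}D_\ell .
\]
For codes whose distinct repair groups partition $[n]$ into sets of size $\Delta$, the capacity is at most $C-D_\Delta$.
\end{theorem}
\begin{proof}
Here we compare with the BEC, as \cite{Maz} does. Chebyshev's sum inequality applied to \eqref{eq:series} gives $g(u\theta)\ge g(u)g(\theta)$. So the information that $W$ conveys about one input sign $U$ of mean $u$ is
\[
\E\,[g(\Theta)-g(u\Theta)]\le C(1-g(u))=C\,H(U),
\]
and the right side is what BEC($1-C$) conveys. Apply this at one coordinate, conditionally on all other outputs. It shows that replacing $W$ by this BEC at that coordinate cannot decrease the total mutual information. After $n$ replacements we get $I(\cC)\le\E_SH(X_S)$, where $S$ contains each coordinate independently with probability $C$.

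Split $\cR_i$ into its old part $O_i=\cR_i\cap\bigcup_{j<i}\cR_j$ and its new part $N_i=\cR_i\setminus O_i$. The nonempty $N_i$ partition $[n]$, and for fixed $S$ the chain rule gives
\[
H(X_S)\le\sum_iH(X_{N_i\cap S}\mid X_{O_i\cap S}).
\]
Consider a term with $\ell=|N_i|\ge1$. It is at most $|N_i\cap S|$. Given $X_{O_i}$, the word $X_{N_i}$ lies in a code of distance at least $\rho$, so the term is also at most
\[
|O_i\setminus S|+\ell-\mu(\ell,\rho)=|N_i\cap S|-\big(\mu(\ell,\rho)-|\cR_i\setminus S|\big).
\]
Since $|\cR_i\setminus S|$ is stochastically at most $T$, the term has expectation at most $\ell(C-D_\ell)$. Summing over $i$ proves the first claim. Under the partition assumption only $\ell=\Delta$ occurs.
\end{proof}

\section{Conclusion}

For one local erasure, disjoint parity checks achieve the LRC capacity of every binary-input symmetric channel. Neither overlapping groups nor nonlinear repair can raise the rate. We have not determined the capacity for $\rho>2$, where a version of Lemma~\ref{lem:predict} that predicts several bits at once would be useful. The case of several disjoint repair groups per coordinate, raised in \cite{Maz}, is also left open.

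\end{document}
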